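\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{claim}[thm]{Claim}
\newtheorem{obs}[thm]{Observation}

\newcommand{\score}{\mathrm{sc}}
\newcommand{\ds}{\mathrm{ds}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fc}{\mathcal{F}^k_{\mathrm{conc}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}

\title{\bf The Approximation Threshold for Efficiently Learning\\ Concave Thiele Rules}
\author{Claude}
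\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown Thiele rule with a concave scoring function labels random approval profiles with winning committees. From such examples, we wish to build a polynomial-time voting rule that, with probability at least $1-\epsilon$ on a new profile, elects a committee whose score under the unknown rule is at least $\rho$ times the maximum. If the rule is known, the greedy algorithm achieves $\rho=1-1/e$. Without examples, no constant ratio is possible. We prove that, unless $\NP\subseteq\Ppoly$, the threshold for learning is
$$\rho^*=\frac{e-1}{e+1}\approx 0.462.$$
Every fixed ratio below $\rho^*$ is achieved in polynomial time, under every distribution of profiles, from a number of examples that is logarithmic in the committee size and independent of the numbers of voters and candidates. The learned rule is randomized and is not itself a Thiele rule. Under the assumption above, no fixed ratio exceeding $\rho^*$ is achievable for all constant accuracy and confidence parameters, even with unlimited data and training time. For examples labelled by a concave sequential Thiele rule, we achieve every fixed ratio below $(1-1/e)^2$. Finally, unless $\NP=\RP$, no polynomial-time learner can output a scoring function that predicts the winning committees exactly, even if the target is one of two fixed rules.
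\end{abstract}

\section{Introduction}
Electing a committee means balancing the popularity of its members against the representation of the voters. The rules of \citet{T95} encode this balance in a single function: a voter who approves $j$ members of a committee gives it $f(j)$ points, and the committees with the most points win. The best-known rules of this kind have a concave function $f$. They include approval voting, proportional approval voting (PAV), and the Chamberlin--Courant (CC) rule; see \citet{LS23}.

An organization may be unable to write down its function $f$, and yet be able to point to the right committee in particular elections. This suggests learning the rule from examples. \citet{CF22} formalized the idea in the PAC model, for the larger class of approval-based committee scoring (ABCS) rules and for sequential Thiele rules. They proved that polynomially many examples suffice. They also proved that it is hard to decide whether any rule explains a given example, which they took as evidence that efficient learning is out of reach. This leaves open what an efficient algorithm \emph{can} extract from the examples.

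Predicting the winning committee exactly is too much to ask, since finding it is $\NP$-hard even when $f$ is known. The usual remedy is approximation, and we apply it to learning. Consider an organization that holds elections regularly and proceeds as follows.
\begin{itemize}
\item For the first few elections, an expert supplies the best committee according to an unstated concave Thiele rule.
\item From these examples, the organization computes a voting rule that runs in polynomial time.
\item In almost every later election, this rule should elect a committee that the expert would score within a constant factor of the best one.
\end{itemize}
The learner is in a weak position. It never sees a score, it cannot verify that a conjectured rule makes the observed committees winning, and it is not told when one of its own predictions was poor. Is a constant factor possible and, if so, which one?

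\subsection{Our contribution and techniques}
We show that the threshold is $\rho^*=(e-1)/(e+1)$, assuming $\NP\not\subseteq\Ppoly$. Thus, efficient data-driven design is possible for the whole class of concave Thiele rules, and not knowing the rule lowers the best ratio from about $0.632$ to about $0.462$.

Our first result is a polynomial-time learner for every fixed ratio below $\rho^*$ (Section~\ref{sec:learn}). It works under every distribution of profiles and uses $\mathcal{O}(\epsilon^{-2}\ln(k/\delta))$ examples, where $k$ is the committee size and $\epsilon,\delta$ are the accuracy and confidence parameters. The learner does not try to identify the target. It discards the rules under which an observed committee is beaten by an efficiently computable benchmark, and hedges among the remaining ones. The main step is an inequality (Lemma~\ref{lem:hedge}) for an explicit mixture of fractional committees. A share $1/(e+1)$ of the mixture serves the coverage of voters, and the rest is spread geometrically over higher levels of voter satisfaction.

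Our second result is that no fixed ratio above $\rho^*$ can be learned with polynomial-size hypotheses, unless $\NP\subseteq\Ppoly$ (Section~\ref{sec:hard}). This holds for sufficiently small constants $\epsilon$ and $\delta$, even if the learner has unlimited time and data. We construct finitely many rules that have the same winning committees on a family of profiles, so that no example separates them. In each profile, the winning committees cover all voters of the main part, which is worth $1$. They also earn a bonus of almost $1/e$ under one of the rules, but finding out which one is intractable. An efficient rule therefore misses the bonus and collects only about $1-1/e$ from coverage. This explains the constant, since $\rho^*=(1-1/e)/(1+1/e)$.

A variant of the learner handles examples labelled by a concave sequential Thiele rule, with every fixed ratio below $(1-1/e)^2$ (Section~\ref{sec:seq}). We also settle the question of efficient learning in its original form, where the output is a scoring function and its winners need not be efficiently computable. Unless $\NP=\RP$, such learning is impossible, even if the target is known to be CC or PAV (Appendix~\ref{sec:app}).

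\subsection{Related work}
The closest work is that of \citet{CF22}. It builds on \citet{PZPR09}, who showed that single-winner positional scoring rules are efficiently PAC-learnable. The hardness results of Caragiannis and Fehrs concern the existence of a consistent rule. They do not by themselves exclude efficient learning, where existence is promised. We are not aware of earlier approximation guarantees for an unknown Thiele rule. \citet{K26} and \citet{C26} study the complementary setting, in which the objective is known and the votes are not.

For a known concave rule, the greedy algorithm achieves the ratio $1-1/e$ \citep{NWF78,SFL16}, and this is optimal for CC unless $\mathsf{P}=\NP$ \citep{F98}. Tight ratios for many individual rules are due to \citet{DMMS20}, \citet{BFF21}, and \citet{BFGG22}. We use the rounding bound of the last paper. \citet{GM06} optimize many concave objectives simultaneously, at a logarithmic loss.

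Learning an objective from optimal solutions is the subject of inverse optimization \citep{BMPS18,BFL21,FMSM26}, where the guarantees concern regret or generalization and the algorithms typically call a solver for the underlying problem. Apprenticeship learning \citep{AN04,SS07} matches the \emph{average} value of an expert without identifying the objective. We ask for a multiplicative guarantee on almost every profile, in the spirit of \citet{BH18}, whose learner observes function values.

Several of our tools have precedents. Doubling the weight of hypotheses that disapprove of a prediction, without knowing whether it was a mistake, is an idea of \citet{JLB+25}. Our menu of committees is an approximate Pareto set in the sense of \citet{PY00}. Setting aside a few valuable alternatives before rounding is a standard step in multi-objective submodular maximization \citep{U18}. The last steps of our two hardness proofs adapt arguments on selective sets \citep{S79,K83} and on the circuit size of learnable functions \citep{S90}.

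\subsection{Roadmap}
Section~\ref{sec:prelim} introduces the notation and Section~\ref{sec:model} the learning model. Sections~\ref{sec:learn} and~\ref{sec:hard} prove the two sides of the threshold, and Section~\ref{sec:seq} treats sequential rules. Section~\ref{sec:concl} lists open problems. The result on exact learning is proved in Appendix~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}
There are a set $\Sigma$ of $m$ \emph{alternatives} and a set $\mathcal{N}$ of at most $n$ \emph{voters}. A \emph{profile} $P=\{\sigma_i\}_{i\in\mathcal{N}}$ lists the non-empty set $\sigma_i\subsetneq\Sigma$ that each voter approves. A \emph{committee} is a set of $k$ alternatives, where $1<k<m$. A \emph{Thiele rule} is given by a non-decreasing function $f$ on $\{0,\ldots,k\}$ with $f(0)=0$. The score of committee $C$ is
$$\score_f(C,P)=\sum_{i\in\mathcal{N}}f(|C\cap\sigma_i|).$$
We write $\opt_f(P)$ for the maximum score and $f(P)$ for the set of \emph{winning} committees, which attain it. We omit $P$ when it is clear from the context. The rule is \emph{concave} if the increments $f(j)-f(j-1)$ are non-increasing, and $\Fc$ denotes the class of concave rules with $f(1)>0$. For example, CC has $f(j)=\min\{j,1\}$ and PAV has $f(j)=1+\frac12+\dots+\frac1j$.

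We identify sets of alternatives with their indicator vectors. A \emph{fractional committee} is a vector $x\in[0,1]^\Sigma$ whose entries sum to $k$. For $x\in[0,1]^\Sigma$ and an integer \emph{level} $\ell\geq1$, let
$$\Phi_\ell(x)=\sum_{i\in\mathcal{N}}\min\Big\{\sum_{a\in\sigma_i}x_a,\ \ell\Big\}.$$
The function $\Phi_\ell$ is non-decreasing and concave in $x$, and it is submodular on sets. Different levels are related by
\begin{align}\label{eq:levels}
\frac{j}{\ell}\,\Phi_\ell(x)\leq\Phi_j(x)\leq\Phi_\ell(x)\qquad\text{for } j\leq \ell.
\end{align}
Let $\Psi_\ell(x)=\E[\Phi_\ell(Y)]$, where the random set $Y$ contains each alternative $a$ independently with probability $x_a$. The functions $\Psi_\ell$ also satisfy (\ref{eq:levels}). For rational $x$, they can be evaluated exactly in polynomial time, by dynamic programming for each voter.

Every $f\in\Fc$ can be written as $f(j)=\sum_{\ell=1}^k w_\ell\min\{j,\ell\}$. Here, $w_\ell=2f(\ell)-f(\ell-1)-f(\ell+1)\geq0$, with the convention $f(k+1)=f(k)$. We define the \emph{score}, the \emph{expected score}, and the \emph{discounted score} of a fractional committee as
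$$\score_f(x)=\sum_{\ell=1}^k w_\ell\Phi_\ell(x),\qquad \ex_f(x)=\sum_{\ell=1}^k w_\ell\Psi_\ell(x),\qquad \ds_f(x)=\sum_{\ell=1}^k w_\ell(1-\beta_\ell)\Phi_\ell(x),$$
where $\beta_\ell=\ell^\ell e^{-\ell}/\ell!$. Thus, $\score_f$ interpolates $f$ linearly and agrees with the earlier definition on committees. We have $\beta_1=1/e$, and Stirling's inequality gives $\beta_\ell\leq1/\sqrt{2\pi\ell}$, which is less than $1/e$ for $\ell\geq2$. Hence, $(1-1/e)\,\score_f\leq\ds_f\leq\score_f$.

We use two known facts. The first is due to \citet{BFGG22}. The second is the pipage rounding theorem \citep{AS04,CCPV11}, applied to the monotone submodular function $\sum_\ell w_\ell\Phi_\ell$.

\begin{lemma}\label{lem:known}
In every profile, the following hold.
\begin{enumerate}
\item[(a)] $\Psi_\ell(x)\geq(1-\beta_\ell)\Phi_\ell(x)$ for every $x\in[0,1]^\Sigma$ and $\ell\geq1$. In particular, $\ex_f\geq\ds_f$.
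\item[(b)] $\ex_f(x)\leq\opt_f$ for every fractional committee $x$ and every $f\in\Fc$.
\end{enumerate}
\end{lemma}

\section{The Learning Model}\label{sec:model}
There are an unknown \emph{target} $f\in\Fc$ and an unknown distribution $D$ over profiles. The learner knows $m$, $n$, and $k$, and receives i.i.d.\ \emph{examples} $(P,C)$ with $P\sim D$ and $C\in f(P)$. Ties may be broken by any fixed, possibly randomized, procedure. The learner outputs a \emph{hypothesis} $h$, which is a randomized algorithm that maps profiles to committees. For $\rho\in(0,1]$, its error is
$$\err_\rho(h)=\Pr\big[\score_f(h(P),P)<\rho\cdot\opt_f(P)\big],$$
where the probability is over $P\sim D$ and the random choices of $h$.

\begin{defn}[$\rho$-learner]\label{defn:learner}
An algorithm is a \emph{$\rho$-learner} if, for all $m,n,k$, all $\epsilon,\delta\in(0,1)$, every target, and every distribution, it outputs a hypothesis $h$ with $\err_\rho(h)\leq\epsilon$ with probability at least $1-\delta$. It is \emph{efficient} if both the learner and its hypotheses run in time polynomial in $m$, $n$, $1/\epsilon$, and $\ln(1/\delta)$. It has \emph{polynomial-size hypotheses} if, for fixed $\epsilon$ and $\delta$, they are computed by randomized Boolean circuits of size polynomial in $m$ and $n$.
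\end{defn}

Every efficient learner has polynomial-size hypotheses. Examples are necessary for a constant ratio, whatever the running time.

\begin{obs}\label{obs:nodata}
For every integer $T\geq2$, there are a committee size $k$ and a profile in which every random committee $W$ satisfies $\E[\score_f(W)]\leq\frac4T\opt_f$ for some $f\in\Fc$.
\end{obs}

\begin{proof}
Let $k=T^{2T}$. For each $t\in[T]$, create $k/T^{2t}$ disjoint parties of type $t$. Such a party has $T^{2t}$ alternatives, and $T^t$ voters who approve exactly these alternatives. Under $f_t(j)=\min\{j,T^{2t}\}$, the $k$ alternatives of type $t$ have score $kT^t$. A committee with $\lambda_tk$ alternatives of type $t$ gets at most $\lambda_tkT^t$ points from voters of type $t$, at most $kT^{t-1}$ from smaller types, and at most $\sum_{j>t}kT^{-j}T^{2t}\leq2kT^{t-1}$ from larger types. Finally, $\E[\lambda_t]\leq1/T$ for some $t$.
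\end{proof}

\section{The Learnability of Concave Thiele Rules}\label{sec:learn}
We now prove the positive side of the threshold. Recall that $\rho^*=(e-1)/(e+1)$.

\begin{thm}\label{thm:learn}
For every fixed $\gamma\in(0,\rho^*)$, concave Thiele rules have an efficient $(\rho^*-\gamma)$-learner. The number of examples it uses is
$$\mathcal{O}\left(\gamma^{-1}\epsilon^{-2}\left(\gamma^{-1}\ln k+\ln(1/\delta)\right)\right).$$
\end{thm}

The proof has four steps. We reduce the rules and the committees to polynomially many (Lemmas~\ref{lem:net} and~\ref{lem:menu}), and show how to round a fractional committee for all rules at once (Lemma~\ref{lem:round}). We then prove the inequality that yields $\rho^*$ (Lemma~\ref{lem:hedge}), and finally describe how the examples are used.

Throughout, $\eta=1/\lceil9/\gamma\rceil$. Let $\Lambda$ be the set of powers of $1+\eta/2$ in $[1,k]$, and let $K=|\Lambda|\in\mathcal{O}(\eta^{-1}\ln k)$. The \emph{grid} is $\Gamma=\{\lceil v\rceil:v\in\Lambda\}\subseteq[k]$. Every $\ell\in[k]$ has a grid point $j$ with $j\leq\ell\leq(1+\eta/2)j$, obtained by rounding up the largest $v\in\Lambda$ with $v\leq\ell$.

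\subsection{Discretizing rules and committees}

\begin{lemma}\label{lem:net}
A set $\G\subseteq\Fc$ of at most $4^K=k^{\mathcal{O}(1/\eta)}$ rules can be computed in polynomial time such that, for every $f\in\Fc$ with $f(1)=1$, some $g\in\G$ satisfies $(1-\eta)f\leq g\leq f$.
\end{lemma}

\begin{proof}
There are at most $\binom{2K}{K}\leq4^K$ non-decreasing maps $\varphi:\Gamma\to\Lambda$. For each of them, $\G$ contains the smallest non-decreasing concave function $g$ with $g(0)=0$ and $g\geq\varphi$ on $\Gamma$. It is found by a convex hull computation.

Given $f$, note that $1\leq f(j)\leq k$ for $j\in\Gamma$, and let $\varphi(j)$ be the largest element of $\Lambda$ that is at most $f(j)$. The corresponding $g$ satisfies $g\leq f$ by minimality. For $\ell\in[k]$ and its grid point $j$, the concavity of $f$ gives
$$g(\ell)\geq\varphi(j)\geq\frac{f(j)}{1+\eta/2}\geq\frac{f(\ell)}{(1+\eta/2)^2}\geq(1-\eta)f(\ell),$$
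as required.
\end{proof}

The same set also discretizes committees, because $\Phi_\ell(C)$ is a concave function of $\ell$.

\begin{lemma}\label{lem:menu}
Given a profile, a set of at most $|\G|$ fractional committees can be computed in polynomial time such that, for every committee $C$, some member $x$ satisfies
\begin{align}\label{eq:rep}
\Phi_\ell(x)\geq(1-\eta)\Phi_\ell(C)\qquad\text{for all }\ell\in[k].
\end{align}
\end{lemma}

\begin{proof}
For each $g\in\G$, use linear programming to find a fractional committee $x_g$ that maximizes $\min_{\ell\in[k]}\Phi_\ell(x)/g(\ell)$. Consider a committee $C$. If $\Phi_1(C)=0$, then (\ref{eq:rep}) is trivial. Otherwise, the function $\ell\mapsto\Phi_\ell(C)/\Phi_1(C)$, with value $0$ at $0$, belongs to $\Fc$. Let $g$ be its approximation from Lemma~\ref{lem:net}. Committee $C$ shows that the linear program for $g$ has value at least $\Phi_1(C)$. Hence, $\Phi_\ell(x_g)\geq\Phi_1(C)g(\ell)\geq(1-\eta)\Phi_\ell(C)$.
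\end{proof}

\subsection{Rounding for all rules at once}

\begin{lemma}\label{lem:round}
There are a constant $k_0=k_0(\eta)$ and a randomized polynomial-time algorithm with the following property for $k\geq k_0$. Given a profile and a rational fractional committee $x$, it reports failure with probability at most $1/2$. Otherwise, it returns a committee $W$ with $\score_g(W)\geq(1-\eta)^3\ds_g(x)$ for all $g\in\Fc$.
\end{lemma}

\begin{proof}
Let $p=\lceil4K/\eta^2\rceil$. Since $K$ is logarithmic in $k$, we can choose $k_0$ so that $Kp\leq\eta k/2$ and $k\geq16/\eta^2$ for all $k\geq k_0$. For each $j\in\Gamma$, select $p$ alternatives greedily with respect to $\Phi_j$, and let $H$ be the union of these selections. The greedy gains are non-increasing. Hence, by submodularity, adding one alternative to a superset of $H$ increases $\Phi_j$ by at most $\Phi_j(H)/p$.

Let $y=(1-\eta)x$, and let $Y$ contain each alternative $a$ independently with probability $y_a$. The size of $Y$ has mean $(1-\eta)k$ and variance at most $k$. By Chebyshev's inequality, $|H\cup Y|>k$ has probability at most $4/(\eta^2k)\leq1/4$.

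Fix $j\in\Gamma$, and let $Z=\Phi_j(H\cup Y)$ and $Z_a=\Phi_j(H\cup(Y\setminus\{a\}))$. We have $0\leq Z-Z_a\leq\Phi_j(H)/p$, and submodularity gives $\sum_a(Z-Z_a)\leq Z$. By the Efron--Stein inequality,
$$\mathrm{Var}[Z]\leq\E\Big[\sum_{a\in\Sigma}(Z-Z_a)^2\Big]\leq\frac{\Phi_j(H)}{p}\,\E[Z]\leq\frac{\E[Z]^2}{p}.$$
So $Z<(1-\eta)\E[Z]$ has probability at most $1/(\eta^2p)\leq1/(4K)$. Also, $\E[Z]\geq\Psi_j(y)$.

Thus, with probability at least $1/2$, we have $|H\cup Y|\leq k$ and $\Phi_j(H\cup Y)\geq(1-\eta)\Psi_j(y)$ for all $j\in\Gamma$. The algorithm checks these conditions and reports failure if one is violated. Otherwise, it extends $H\cup Y$ arbitrarily to a committee $W$. For $\ell\in[k]$ and its grid point $j$, inequality (\ref{eq:levels}) and Lemma~\ref{lem:known}(a) give
$$\Phi_\ell(W)\geq(1-\eta)\Psi_j(y)\geq(1-\eta)^2\Psi_\ell(y)\geq(1-\eta)^3(1-\beta_\ell)\Phi_\ell(x).$$
Summing with the weights $w_\ell$ of $g$ completes the proof.
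\end{proof}

\subsection{The hedging inequality}\label{sec:hedge}
Let $Q$ be a finite non-empty set of fractional committees. We define a mixture of its members that does not depend on any rule. Set $j_0=1$, and $j_i=4^i/2$ for $i\geq1$. Let $x^i$ maximize $\Phi_{j_i}$ over $Q$, with ties broken according to a fixed order, and define
\begin{align}\label{eq:mix}
z=\sum_{i\geq1}2^{-i}x^i,\qquad\qquad \hat{x}=\frac{1}{e+1}\,x^0+\frac{e}{e+1}\,z.
\end{align}
On fractional committees, $\Phi_j=\Phi_k$ for all $j\geq k$. So the sequence $x^i$ is constant once $j_i\geq k$, and $z$ is a convex combination of $\mathcal{O}(\ln k)$ members of $Q$.

\begin{lemma}\label{lem:hedge}
For every $x\in Q$ and every $g\in\Fc$,
$$\ds_g(\hat{x})\geq\rho^*\big(\score_g(x)+\score_g(z)-\ds_g(x)\big).$$
\end{lemma}

In particular, $\ds_g(\hat x)\geq\rho^*\score_g(x)$ as soon as the score of $z$ reaches the \emph{discounted} score of $x$. The examples will let us enforce this condition approximately.

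\begin{proof}
By linearity in the weights $w_\ell$, it suffices to prove that $(1-\beta_\ell)\Phi_\ell(\hat x)\geq\rho^*(\Phi_\ell(z)+\beta_\ell\Phi_\ell(x))$ for every level $\ell$. By concavity, $(e+1)\Phi_\ell(\hat x)\geq\Phi_\ell(x^0)+e\Phi_\ell(z)$. So it is enough to show that
\begin{align}\label{eq:goal}
(1-\beta_\ell)\Phi_\ell(x^0)+(1-e\beta_\ell)\Phi_\ell(z)\geq(e-1)\beta_\ell\Phi_\ell(x).
\end{align}
For $\ell=1$, we have $\beta_1=1/e$, and (\ref{eq:goal}) reduces to $\Phi_1(x^0)\geq\Phi_1(x)$. This holds by the choice of $x^0$.

Now let $\ell\geq2$. Combining $\Phi_{j_i}(x^i)\geq\Phi_{j_i}(x)$ with (\ref{eq:levels}), applied to both $x^i$ and $x$, we get
\begin{align}\label{eq:transfer}
\Phi_\ell(x^i)\geq\min\{j_i/\ell,\ \ell/j_i\}\cdot\Phi_\ell(x)\qquad\text{for all } i\geq0.
\end{align}
In particular, $\Phi_\ell(x^0)\geq\Phi_\ell(x)/\ell$. Next, choose $i\geq1$ so that $s=\ell/j_i$ lies in $[1,4)$, and note that $2^{-i}=\sqrt{s/(2\ell)}$. Keeping only the terms $i$ and $i+1$ of $z$, concavity and (\ref{eq:transfer}) give
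$$\Phi_\ell(z)\geq2^{-i}\Big(\frac1s+\frac s8\Big)\Phi_\ell(x)=\Big(s^{-1/2}+\frac{s^{3/2}}{8}\Big)\frac{\Phi_\ell(x)}{\sqrt{2\ell}}\geq\frac{\Phi_\ell(x)}{\sqrt{2\ell}}.$$
For the last step, split $s^{-1/2}$ into three equal parts. The AM--GM inequality then bounds the expression in parentheses from below by $4\cdot216^{-1/4}>1$.

Since $1-e\beta_\ell\geq0$, inequality (\ref{eq:goal}) follows once we show that
\begin{align}\label{eq:numeric}
\frac{1-\beta_\ell}{\ell}+\frac{1-e\beta_\ell}{\sqrt{2\ell}}\geq(e-1)\beta_\ell.
\end{align}
For $\ell=2$, we have $\beta_2=2/e^2$. The left side is $1-1/e-1/e^2>0.49$ and the right side is less than $0.47$. For $\ell\geq3$, let $\zeta=1/\sqrt{2\ell}$, so that $\beta_\ell\leq\zeta/\sqrt{\pi}$. The left side of (\ref{eq:numeric}) is then at least
$$\zeta+\zeta^2\Big(2-\frac{e+2\zeta}{\sqrt\pi}\Big)\geq\zeta\geq\sqrt{\pi}\,\beta_\ell\geq(e-1)\beta_\ell.$$
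Here we used $e+2\zeta\leq e+2/\sqrt6<3.54<2\sqrt\pi$ and $\sqrt\pi>1.77>e-1$.
\end{proof}

\subsection{The learning algorithm}\label{sec:alg}
The \emph{menu} $\M(P)$ of a profile is the set from Lemma~\ref{lem:menu} if $k\geq k_0$, and the set of all committees if $k<k_0$. It has polynomial size in both cases. The \emph{representative} $\rep(C)$ of a committee $C$ is the first menu item that satisfies (\ref{eq:rep}). For $g\in\G$, define the \emph{benchmark}
$$B_g(P)=\max_{y\in\M(P)}\ex_g(y).$$
We say that $g$ \emph{accepts} a menu item $x$ if $\score_g(x)\geq(1-\eta)^2B_g(P)$, and that it \emph{rejects} $x$ otherwise.

Scale the target so that $f(1)=1$, and fix $g^*\in\G$ with $(1-\eta)f\leq g^*\leq f$. Every example $(P,C)$ satisfies
\begin{align}\label{eq:label}
\score_{g^*}(\rep(C))\geq(1-\eta)\score_{g^*}(C)\geq(1-\eta)^2\opt_f.
\end{align}
By Lemma~\ref{lem:known}(b), $\opt_f\geq\opt_{g^*}\geq B_{g^*}(P)$. Hence, $g^*$ accepts the representative of every label.

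\paragraph{Prediction.} Let $\tau=\epsilon\eta/16$. For a probability distribution $\pi$ over $\G$, the predictor $h_\pi$ handles a profile $P$ as follows.
\begin{enumerate}
\item Let $Q$ consist of the menu items that are rejected with probability at most $\tau$ by a rule drawn from $\pi$. If $Q$ is empty, return an arbitrary committee.
\item Compute $x^0,x^1,\ldots$ and $z$ from $Q$, as in Section~\ref{sec:hedge}. If $k<k_0$, return $x^1$.
\item Otherwise, apply Lemma~\ref{lem:round} to $\theta x^0+(1-\theta)z$, where $\theta$ is a fixed rational number in $\big[\frac{1-\eta}{e+1},\frac1{e+1}\big]$. Make up to $\lceil\log_2(4/\epsilon)\rceil$ attempts and return the first committee found. If all attempts fail, return an arbitrary committee.
\end{enumerate}
We say that a rule $g$ \emph{objects} to $(\pi,P)$ if $Q$ is non-empty and the indices $i\geq1$ for which $g$ rejects $x^i$ have total weight $\sum2^{-i}$ greater than $\eta$. Each $x^i$ belongs to $Q$, so Markov's inequality gives
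\begin{align}\label{eq:object}
\Pr_{g\sim\pi}[g\text{ objects to }(\pi,P)]\leq\tau/\eta=\epsilon/16\qquad\text{for every profile }P.
\end{align}

\begin{lemma}\label{lem:predict}
Let $C\in f(P)$. Suppose that $\rep(C)\in Q$, that $g^*$ does not object to $(\pi,P)$, and that step 3, if reached, succeeds. Then, $W=h_\pi(P)$ satisfies $\score_f(W)\geq(\rho^*-\gamma)\opt_f$.
\end{lemma}

\begin{proof}
First let $k<k_0$, so that $B_{g^*}(P)=\opt_{g^*}$. Since $\eta<1/2$, the rule $g^*$ accepts $W=x^1$. Hence, $\score_f(W)\geq(1-\eta)^2\opt_{g^*}\geq(1-\eta)^3\opt_f$, which suffices.

Now let $k\geq k_0$ and $x=\rep(C)$. The items $x^i$ that $g^*$ accepts have weight at least $1-\eta$ in $z$. By concavity and Lemma~\ref{lem:known}(a),
\begin{align}\label{eq:z}
\score_{g^*}(z)\geq(1-\eta)^3B_{g^*}(P)\geq(1-\eta)^3\ds_{g^*}(x).
\end{align}
As $\score_{g^*}(x)-\ds_{g^*}(x)\geq0$, Lemma~\ref{lem:hedge} yields $\ds_{g^*}(\hat x)\geq(1-\eta)^3\rho^*\score_{g^*}(x)$. The vector rounded in step 3 is at least $(1-\eta)\hat x$ in every coordinate. So Lemma~\ref{lem:round} and (\ref{eq:label}) give
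$$\score_f(W)\geq\score_{g^*}(W)\geq(1-\eta)^4\ds_{g^*}(\hat x)\geq(1-\eta)^7\rho^*\score_{g^*}(x)\geq(1-\eta)^9\rho^*\opt_f.$$
The lemma follows, since $9\eta\leq\gamma$.
\end{proof}

\paragraph{Training.} Inequality (\ref{eq:object}) protects a typical rule under $\pi$, but we must protect $g^*$. The learner therefore works in two phases.
\begin{itemize}
\item It draws $N_1=\lceil\frac{4}{\epsilon\tau}\ln(2|\G|/\delta)\rceil$ examples. It keeps the set $V\subseteq\G$ of rules that accept the representatives of all their labels, and gives each of these rules weight $1$.
\item It runs $N_2=\lceil\frac8\epsilon(\log_2|\G|+\ln(2/\delta))\rceil$ rounds. In round $t$, let $\pi_t$ be the distribution over $V$ that is proportional to the current weights. The learner draws a new profile $P_t$ and doubles the weight of every rule that objects to $(\pi_t,P_t)$.
\end{itemize}
The final hypothesis picks $t\in[N_2]$ uniformly at random and applies $h_{\pi_t}$.

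\begin{lemma}\label{lem:train}
Suppose that $g^*$ accepts the representative of every label. With probability at least $1-\delta$ over the training, the following holds for a new example $(P,C)$ and a uniformly random $t\in[N_2]$. With probability at least $1-3\epsilon/4$, the set $Q$ computed by $h_{\pi_t}$ contains $\rep(C)$, and $g^*$ does not object to $(\pi_t,P)$.
\end{lemma}

\begin{proof}
By assumption, $g^*\in V$. A rule that rejects $\rep(C)$ with probability greater than $\epsilon\tau/4$ survives the first phase with probability at most $\delta/(2|\G|)$. So, with probability at least $1-\delta/2$, no such rule survives. In that case, for every distribution $\pi$ over $V$, the $\pi$-weight of the rules that reject $\rep(C)$ has expectation at most $\epsilon\tau/4$. By Markov's inequality, $\rep(C)\notin Q$ has probability at most $\epsilon/4$.

For the second phase, let $X_t$ indicate that $g^*$ objects in round $t$, and let $p_t$ be the probability that it objects to $(\pi_t,P)$ for $P\sim D$. The final weight of $g^*$ is $2^{\sum_tX_t}$. By (\ref{eq:object}), the final total weight is at most $|\G|(1+\epsilon/16)^{N_2}$. Hence,
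$$\sum_tX_t\leq\log_2|\G|+\epsilon N_2/8.$$
Conditioned on everything before round $t$, the expectation of $e^{-X_t}$ is $1-(1-1/e)p_t\leq e^{-p_t/2}$. Thus, $\exp(\sum_t(p_t/2-X_t))$ has expectation at most $1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_tp_t\leq2\sum_tX_t+2\ln(2/\delta)\leq\epsilon N_2/2.$$
In that case, $g^*$ objects to $(\pi_t,P)$ with probability at most $\epsilon/2$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Step 3 fails with probability at most $\epsilon/4$. By Lemmas~\ref{lem:predict} and~\ref{lem:train}, the final hypothesis $h$ therefore has $\err_{\rho^*-\gamma}(h)\leq\epsilon$ with probability at least $1-\delta$. For fixed $\gamma$, the set $\G$ and the menus have polynomial size, so training and prediction take polynomial time. Finally, $\ln|\G|\in\mathcal{O}(\gamma^{-1}\ln k)$, which gives the stated bound on $N_1+N_2$.
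\end{proof}

\section{The Hardness of Exceeding the Threshold}\label{sec:hard}
We now show that the ratio in Theorem~\ref{thm:learn} is optimal.

\begin{thm}\label{thm:hard}
Let $\gamma\in(0,1-\rho^*]$ be fixed. Unless $\NP\subseteq\Ppoly$, concave Thiele rules have no $(\rho^*+\gamma)$-learner with polynomial-size hypotheses. This holds even if the learner has unlimited time and examples, each example lists all winning committees, the target is one of $T=\lceil8/\gamma\rceil$ fixed rules, and $\epsilon=\delta=1/(4T)$.
\end{thm}

A \emph{covering instance} consists of a universe $U$, an integer $q$, and a family $\mathcal{S}$ of subsets of $U$, each of size $|U|/q$. We use the hardness of maximum coverage in its standard form with sets of equal size.

\begin{thm}[\citealp{F98}; see also \citealp{FLT04}]\label{thm:feige}
For every fixed $\xi\in(0,1)$, it is $\NP$-hard to distinguish the following two kinds of covering instances.
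\begin{itemize}
\item Yes-instances, in which some $q$ sets partition $U$.
\item No-instances, in which every collection of at most $q$ sets leaves at least a fraction $(1-\xi)/e$ of $U$ uncovered.
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first fix the constants. Choose a rational $b\in(0,1/e)$ and an integer $R\geq2$ with
\begin{align}\label{eq:constants}
\frac{1-b+2b\gamma+(2T+4)/R}{1+b-1/R}<\rho^*+\gamma.
\end{align}
This is possible because the left side tends to $\rho^*+2\gamma/(e+1)$ as $b\to1/e$ and $R\to\infty$. Choose $\xi\in(0,1)$ so that $b'=(1-\xi)^T/e$ exceeds $b$. Let $L_t=R^{2t}$, $d_t=L_t-L_{t-1}$, and $A=L_{T-1}$. The possible targets are the concave rules
$$f_t(r)=\min\{r,1\}+bR^{-t}\min\{r,L_t\},\qquad t\in[T].$$
For an integer $q$, write $\kappa_t=1-(1-1/q)^{d_t}$. Then $q\kappa_t\leq L_t$, and $q\kappa_t$ tends to $(1-R^{-2})L_t$ as $q$ grows. Choose a constant $q_0>4AR^{T+1}$ so that $q\kappa_t\geq(1-1/R)L_t$ for all $q\geq q_0$ and $t\in[T]$.

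Call a yes- or no-instance \emph{admissible} if $q\geq q_0$ and there is a probability distribution over $\mathcal{S}$ that covers each element with probability at least $1/q$. Every yes-instance has such a distribution, and its existence can be checked by linear programming. Instances with $q<q_0$ can be solved by enumeration. So it suffices to construct polynomial-size circuits that classify admissible instances.

In an admissible no-instance, any $r\leq q$ sets leave uncovered a fraction
\begin{align}\label{eq:partial}
u\geq(1-\xi)e^{-r/q}.
\end{align}
Indeed, adding $q-r$ independent sets from the distribution above leaves an expected fraction of at most $u\,e^{-(q-r)/q}$ uncovered, and this must be at least $(1-\xi)/e$.

Fix the values $|U|$, $|\mathcal{S}|$, and $q$. We build a separate circuit for each such triple. Given admissible instances $I_1,\ldots,I_T$ with these values, we define a profile $P$. It has a \emph{set alternative} for each set of each instance, and $A$ \emph{anchors} $a_1,\ldots,a_A$. The committee size is $k=q+A$. The profile has three parts. We specify the total weight of each group of votes, which is shared equally within the group.
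\begin{itemize}
\item Part 1 has weight $1$. For every choice of one element from each of the $T$ universes, it has a vote that approves, in each instance, the sets containing the chosen element.
\item Part 2 has a group of weight $R^{-j}$ for each $j\in[T]$. For every sequence of $d_j$ elements of the universe of $I_j$, repetitions allowed, the group has a vote that approves the first $L_{j-1}$ anchors and the sets of $I_j$ that contain an element of the sequence.
\item Part 3 has weight $1/R$ and consists of the votes $\{a_1\},\ldots,\{a_A\}$.
\end{itemize}
Since $T$, $R$, and the numbers $d_j$ are constants, scaling turns the weights into polynomially bounded integer multiplicities. So $P$ is an ordinary profile, computable in polynomial time. A set of $I_j$ is approved by weight $1/q$ in part 1 and by weight $R^{-j}\kappa_j\leq R^j/q$ in part 2.

\begin{claim}\label{claim:anchor}
Under each rule $f_t$, replacing a set alternative of a committee with a missing anchor strictly increases the score.
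\end{claim}

\begin{proof}
All increments of $f_t$ are at most $2$, so the removal costs at most $2(1+R^T)/q\leq4R^T/q$. The anchor gains at least $1/(RA)$ in part 3, which is larger since $q\geq q_0$.
\end{proof}

Call a committee \emph{anchored} if it contains all anchors. For an anchored committee, let $q_j$ be the number of its sets from $I_j$, so that $\sum_jq_j=q$. Let $u_j$ be the fraction of the universe of $I_j$ that these sets leave uncovered. Define $\mu_{t,j}=bR^{-t-j}\kappa_j$ for $j\leq t$, and $\mu_{t,j}=0$ for $j>t$. By the bounds on $\kappa_j$,
\begin{align}\label{eq:mu}
b-1/R\leq q\mu_{t,t}\leq b,\qquad\qquad 0\leq q\mu_{t,j}\leq b/R\quad\text{for }j\neq t.
\end{align}

\begin{claim}\label{claim:score}
For each $t\in[T]$, there is a number $c_t\in[0,(2T+3)/R]$ such that every anchored committee $W$ satisfies
$$\score_{f_t}(W,P)\leq c_t+1-\prod_{j=1}^Tu_j+\sum_{j=1}^Tq_j\mu_{t,j}.$$
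Equality holds if the sets of $W$ come from one instance and partition its universe.
\end{claim}

\begin{proof}
In part 1, the first term of $f_t$ contributes $1-\prod_ju_j$. A voter of this part approves one member of $W$ on average, so the second term contributes at most $bR^{-t}$, with equality for a partition. Part 3 contributes $f_t(1)/R$.

In group $j$ of part 2, the anchors contribute $R^{-j}f_t(L_{j-1})$. If $j>t$, then $L_{j-1}\geq L_t$ and the sets add nothing. If $j\leq t$, each set of $I_j$ adds at most $bR^{-t}\cdot R^{-j}\kappa_j=\mu_{t,j}$. It adds exactly this amount when the selected sets of $I_j$ are disjoint, because each voter then approves at most $L_{j-1}+d_j\leq L_t$ members of $W$.

This proves the formula with $c_t=bR^{-t}+f_t(1)/R+\sum_jR^{-j}f_t(L_{j-1})$. Since $\min\{L_{j-1},L_t\}\leq\sqrt{L_{j-1}L_t}=R^{j+t-1}$, each term of the last sum is at most $2/R$. The bound on $c_t$ follows.
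\end{proof}

We say that $P$ is \emph{planted at $s$} if $I_s$ is a yes-instance and all other instances are no-instances. The next two lemmas show that the winners of a planted profile reveal nothing about the target, while a good committee for $f_s$ reveals much about $s$.

\begin{lemma}\label{lem:same}
If $P$ is planted at $s$, then $f_1(P)=\dots=f_T(P)$. The winning committees are exactly the anchored committees whose sets partition the universe of $I_s$.
\end{lemma}

\begin{proof}
Fix $t$. By Claim~\ref{claim:anchor}, all winners are anchored. By Claim~\ref{claim:score}, every committee $C$ of the stated form has score $c_t+1+q\mu_{t,s}$. Any other anchored committee $W$ has $u_s>0$. By (\ref{eq:partial}), $\prod_{j\neq s}u_j\geq b'$. Each set covers a fraction $1/q$ of its universe, so $1-q_s/q\leq u_s$. Using Claim~\ref{claim:score} and (\ref{eq:mu}), we obtain
$$\score_{f_t}(C,P)-\score_{f_t}(W,P)\geq u_sb'-\sum_{j\neq s}q_j\mu_{t,j}\geq u_sb'-\Big(1-\frac{q_s}{q}\Big)b\geq u_s(b'-b)>0.$$
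Hence, $W$ is not winning.
\end{proof}

Call an index $j$ \emph{heavy} in a committee if the committee contains more than $\gamma q$ sets of $I_j$. Since $k\leq2q$, every committee has at most $2/\gamma\leq T/4$ heavy indices.

\begin{lemma}\label{lem:heavy}
If $P$ is planted at $s$ and $\score_{f_s}(W,P)\geq(\rho^*+\gamma)\opt_{f_s}(P)$, then $s$ is heavy in $W$.
\end{lemma}

\begin{proof}
Suppose that $s$ is not heavy. By Claim~\ref{claim:anchor}, we can make $W$ anchored without lowering its score or making $s$ heavy. Then $u_s\geq1-\gamma$, and (\ref{eq:partial}) gives $\prod_ju_j\geq(1-\gamma)b$. By Claim~\ref{claim:score} and (\ref{eq:mu}),
$$\score_{f_s}(W,P)\leq c_s+1-(1-\gamma)b+\gamma b+\frac bR\leq1-b+2b\gamma+\frac{2T+4}{R}.$$
On the other hand, $\opt_{f_s}(P)\geq1+q\mu_{s,s}\geq1+b-1/R$. By (\ref{eq:constants}), this contradicts the assumption on $W$.
\end{proof}

Now assume that the learner in the theorem exists. We show that, for every distribution $\nu$ over admissible instances with the fixed triple, some circuit of polynomial size misclassifies a random instance with probability at most $1/4$. The size bound will not depend on $\nu$. If $\nu$ is supported on one kind of instance, a constant circuit suffices. Otherwise, let $\nu_{\mathrm{yes}}$ and $\nu_{\mathrm{no}}$ be its two conditional distributions.

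Define a distribution $D$ over profiles by choosing $s\in[T]$ uniformly, drawing $I_s$ from $\nu_{\mathrm{yes}}$, and drawing the other instances independently from $\nu_{\mathrm{no}}$. By Lemma~\ref{lem:same}, the examples have the same distribution under all $T$ targets, and so does the output of the learner. Since $T\delta<1$, some polynomial-size hypothesis $h$ has error at most $\epsilon$ for each of the $T$ targets. With probability at least $1-T\epsilon=3/4$, the committee $h(P)$ then achieves the ratio $\rho^*+\gamma$ for all targets at once. In that event, $s$ is heavy in $h(P)$ by Lemma~\ref{lem:heavy}.

Consider the following test for an instance $I$. Choose $s$ uniformly, set $I_s=I$, draw the other instances from $\nu_{\mathrm{no}}$, and answer ``yes'' if $h(P)$ is a committee in which $s$ is heavy. For $I\sim\nu_{\mathrm{yes}}$, we have just seen that the test errs with probability at most $1/4$. For $I\sim\nu_{\mathrm{no}}$, the profile is independent of $s$, and at most $T/4$ indices are heavy. So the test again errs with probability at most $1/4$. Fixing its random choices in the best way gives the required circuit.

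By the minimax theorem, there is a distribution over circuits of this size that errs with probability at most $1/4$ on every admissible instance with the fixed triple. There are at most $2^{|U||\mathcal{S}|}$ such instances. By Hoeffding's inequality and a union bound, the majority of some $\mathcal{O}(|U||\mathcal{S}|)$ of these circuits is correct on all of them. There are polynomially many triples for each input length, so Theorem~\ref{thm:feige} implies $\NP\subseteq\Ppoly$.
\end{proof}

\section{Sequential Thiele Rules}\label{sec:seq}
The \emph{sequential} Thiele rule with scoring function $f$ starts from the empty set and, $k$ times, adds an alternative that increases $\score_f$ the most. Suppose that each example is labelled by a committee obtained in this way, and that the order of its members is not revealed. We keep the definition of $\err_\rho$. So the hypothesis is still compared with $\opt_f$, which is at least the score of the label.

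\begin{thm}\label{thm:seq}
Let $0<\gamma<(1-1/e)^2$ be fixed. If the examples are labelled by the sequential rule of an unknown $f\in\Fc$, there is an efficient $\big((1-1/e)^2-\gamma\big)$-learner, with the same bound on the number of examples as in Theorem~\ref{thm:learn}.
\end{thm}

\begin{proof}
We first recall why the greedy guarantee holds against every fractional committee $y$. Let $S$ be a set of fewer than $k$ alternatives, and consider a voter $i$ with $|S\cap\sigma_i|=j$. By monotonicity and concavity, she contributes at most $f(j)+(f(j+1)-f(j))\sum_{a\in\sigma_i\setminus S}y_a$ to $\score_f(y)$. Summing over the voters gives
$$\score_f(y)\leq\score_f(S)+k\cdot\max_{a\notin S}\big(\score_f(S\cup\{a\})-\score_f(S)\big).$$
So each step closes at least a fraction $1/k$ of the gap to $\score_f(y)$, and every label $C$ satisfies $\score_f(C)\geq(1-1/e)\score_f(y)$.

We make two changes to the algorithm of Section~\ref{sec:alg}. The benchmark becomes $B_g(P)=\alpha\cdot\max_{y\in\M(P)}\score_g(y)$, where $\alpha$ is a rational number between $(1-\eta)(1-1/e)$ and $1-1/e$. Step 3 rounds $z$ itself. Since
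$$\score_{g^*}(\rep(C))\geq(1-\eta)^2\score_f(C)\geq(1-\eta)^2B_{g^*}(P),$$
the rule $g^*$ accepts the representative of every label. The proof of Lemma~\ref{lem:train} uses no other property of the benchmark, so the lemma still holds.

Applying (\ref{eq:label}) to an optimal committee shows that $B_{g^*}(P)\geq(1-\eta)^3(1-1/e)\opt_f$. Suppose that $Q$ is non-empty and $g^*$ does not object. If $k<k_0$, the committee $x^1$ has score at least $(1-\eta)^2B_{g^*}(P)$, which suffices. If $k\geq k_0$, the first inequality in (\ref{eq:z}) and a successful rounding give
$$\score_f(W)\geq(1-\eta)^3(1-1/e)\,\score_{g^*}(z)\geq(1-\eta)^9(1-1/e)^2\opt_f.$$
The rest of the proof is the same as for Theorem~\ref{thm:learn}.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
Logarithmically many examples allow an efficient algorithm to imitate any concave Thiele rule within a constant factor in score. Unless $\NP\subseteq\Ppoly$, the supremum of the achievable factors is $(e-1)/(e+1)$. The learner also applies to ranked ballots, for rules that aggregate Borda scores with unknown non-increasing ordered weights \citep{SFL16}. Indeed, replacing each ranking with its $m-1$ proper top segments turns such a rule into a concave Thiele rule.

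Several questions remain open. The exponent of our running time grows as the ratio approaches $\rho^*$, and it would be useful to avoid this. We do not know the threshold for sequential Thiele rules. For ABCS rules that are concave for each ballot size, the analogue of the set $\G$ is exponentially large, and we do not know whether any constant ratio is efficiently learnable. Finally, Theorem~\ref{thm:hard} uses an error probability of order $\gamma$. It does not exclude better ratios for large $\epsilon$, or for the score averaged over profiles.

\appendix

\section{Hardness of Exact Learning}\label{sec:app}
We return to the model of \citet{CF22}. An ABCS rule $g$ awards $g(|C\cap\sigma|,|\sigma|)$ points to committee $C$ for each vote $\sigma$, where $g$ is non-decreasing in its first argument. A \emph{proper learner} receives examples $(P,f(P))$ and outputs such a function $g$ as a table of rational numbers. With probability at least $1-\delta$, it must achieve $\Pr_{P\sim D}[g(P)\neq f(P)]\leq\epsilon$. The winners of $g$ need not be efficiently computable, so Theorem~\ref{thm:hard} does not apply. Like the reduction of Caragiannis and Fehrs, the one below encodes \textsc{IndependentSet} in votes of size two. It uses two instances at once, so that a consistent rule is guaranteed to exist.

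\begin{thm}\label{thm:exact}
Unless $\NP=\RP$, ABCS rules have no polynomial-time proper learner. This holds even if $\epsilon=1/2$, the target is CC or PAV, all votes have size two, and the winning committee is unique.
\end{thm}

\begin{proof}
Consider two graphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ on disjoint vertex sets and an integer $k\geq2$, with the promise that exactly one of the graphs has an independent set of size $k$. We show that a proper learner identifies this graph.

Let $V_0$ be a set of $k$ new alternatives, and let $p=\binom k2$. A pair of alternatives is \emph{bad} if it belongs to $E_1\cup E_2$ or its members lie in two different sets among $V_0,V_1,V_2$. The profile $P$ has three parts.
\begin{itemize}
\item Part 1 has $20$ copies of every pair within $V_0$ and $40$ copies of every pair within $V_2$.
\item Part 2 has $100p$ copies of every bad pair.
\item Part 3 has votes that pair an alternative with a fresh dummy alternative. We add them until the alternatives of $V_0$, $V_1$, and $V_2$ appear in exactly $d$, $d-7(k-1)$, and $d+8(k-1)$ votes, respectively. Here, $d\geq100p$ is a sufficiently large, polynomially bounded integer.
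\end{itemize}
For an ABCS rule $g$, let $u=g(1,2)-g(0,2)\geq0$ and $v=2g(1,2)-g(0,2)-g(2,2)$. Up to an additive constant, the score of a committee is $u$ times the total number of approvals of its members, minus $v$ times the number of votes contained in it. So $V_0$ has score $ukd-20pv$. An independent set of size $k$ has score $u(kd-14p)$ in $G_1$, and $u(kd+16p)-40pv$ in $G_2$. Hence, $V_0$ strictly beats such a set of $G_1$ if and only if $v<0.7u$, and such a set of $G_2$ if and only if $v>0.8u$.

PAV has $(u,v)=(1,1/2)$ and CC has $(u,v)=(1,1)$. Under both rules, $V_0$ has score at least $kd-20p$. Every committee not considered so far contains a bad pair or a dummy. Its score is at most $kd+16p-50p$ in the first case and at most $(k-1)d+16p+1$ in the second, so it loses to $V_0$. Therefore, $V_0$ is the unique winner under PAV if $G_1$ has the independent set, and under CC if $G_2$ has it.

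In both cases, copies of $(P,\{V_0\})$ are valid examples for the distribution concentrated on $P$. With probability at least $1-\delta$, the learner returns a rule with $g(P)=\{V_0\}$. This rule has $v<0.7u$ in the first case and $v>0.8u$ in the second. The two conditions exclude each other, so $g$ identifies the graph.

We finish with the self-reduction argument of \citet{S79}. Given a CNF formula with $r$ variables, set its first variable in both ways. Reduce the two resulting formulas to instances of \textsc{IndependentSet}, and equalize the required sizes by adding isolated vertices. Run the procedure above with $\delta=1/(3r)$, stopping the learner at its time bound, and keep the formula that the procedure selects, or either formula if it gives no answer. If exactly one formula is satisfiable, it is kept with probability at least $1-\delta$. If both are, either choice is correct. Repeating this for all variables finds a satisfying assignment of a satisfiable formula with probability at least $2/3$. The assignment can be checked, so $\NP=\RP$.
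\end{proof}

\end{document}
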